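\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Minibatch natural gradient descent samples the posterior:\\ a proof without Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smith et al.\ argued that when a model predicts the true label distribution, minibatch natural gradient descent (NGD) samples a Bayesian posterior near local minima, at temperature $T=\frac{\epsilon N}{2B}(1-\frac BN)$. Here $\epsilon$ is the learning rate, $N$ the number of examples and $B$ the batch size. They replace the minibatch noise by a Gaussian and appeal to the Langevin equation. We give a short and complete proof which works directly with the discrete updates, using one Taylor expansion and one integration by parts. It needs no central limit theorem, stochastic differential equation, ergodic theorem or convexity. It also removes the assumptions that $1\ll B\ll N$ and that the Fisher information is constant. The same argument applies to stochastic NGD and its Jeffreys prior.
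\end{abstract}

\section{Introduction}

An optimiser with a constant learning rate and noisy gradients does not settle at a minimum. It fluctuates around it, and for natural gradient descent (NGD) \citep{amari} these fluctuations have a Bayesian meaning. Consider a model $f_\omega(y|x)$ with parameters $\omega\in\R^d$ and finitely many labels. We write $\mathcal L=-\ln f_\omega(y|x)$ for the loss, $g=\nabla_\omega\mathcal L$ for its gradient, and $C(\omega)=\sum_{i=1}^N\mathcal L(\omega,x_i,y_i)+\lambda R(\omega)$ for the regularised cost. One step of minibatch NGD is
\begin{equation}
\Delta\omega=-\epsilon F(\omega)^{-1}\Big(\frac1N\nabla C+\beta\Big),\qquad
F(\omega)=\frac1N\sum_{i=1}^N\sum_y f_\omega(y|x_i)\,(gg^\top)(\omega,x_i,y). \label{ngd}
\end{equation}
The matrix $F$ is the Fisher information. The noise $\beta$ is the average of $g$ over a fresh batch of $B$ examples, drawn without replacement, minus its average over the training set.

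The main result of \citet[Theorem 4]{smith} is that, as $\epsilon\to0$ and the predictions approach the true conditional distribution $P(Y|X)$, the stationary distribution of Equation \ref{ngd} near a local minimum becomes proportional to $e^{-C/T}$, where
\begin{equation}
T=\frac{\epsilon N}{2B}\Big(1-\frac BN\Big). \label{temp}
\end{equation}
Their proof makes $\beta$ Gaussian by the central limit theorem, freezes $F$, and changes basis to reach a discretised Langevin equation. It takes as known that this equation equilibrates to $e^{-C/T}$, and that all the approximations survive the limit of infinite time. In this work we show that the whole detour can be replaced by two observations:

\begin{itemize}
\item A non-negative test function cannot decrease on a step which starts outside its support. The long-run distribution therefore obeys an inequality which involves only the moments of a single step near the minimum. We need no information about the chain anywhere else.
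\item This inequality already forces the density to be proportional to $e^{-C/T}$. To see this, we test it against a decreasing function of the ratio between the two.
\end{itemize}

We discuss earlier work in Section 2. In Section 3 we turn the two observations into a sampling theorem, and in Section 4 we compute the moments of the minibatch noise. Theorems \ref{static} and \ref{main} together form the entire proof of the main result. We then identify the constant of proportionality, and in Section 5 we treat the stochastic NGD of \citet[Theorem 5]{smith}.

\section{Related work}

\citet{ahn} and \citet{mandt} used the covariance of minibatch gradients to sample Gaussian approximations to the posterior. Our identification of this covariance with the Fisher follows them and \citet{smith}. The closest rigorous result is due to \citet{negrea}. For a constant preconditioner they prove that the rescaled paths converge to an Ornstein--Uhlenbeck process, and they deduce that the stationary distributions converge if they are tight. Limit laws for a fixed objective go back to \citet{kushner} and \citet{pflug}. \citet{chen} study them with characteristic functions, \citet{wang} with Stein's method, and \citet{zhangxie} through a sequence of auxiliary recursions, all under strong convexity or contraction. \citet{zhangmao} treat flat convex minima through a limiting diffusion. Several of these works obtain rates or path limits, which we do not.

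Our tools are classical. \citet{fort} and \citet{lamberton} expand test functions along a chain to study its long-run distribution. The latter identify the limit by the Echeverr\'ia--Weiss theorem, which leaves the invariant law of a diffusion to be determined. We instead smooth the limit and bound its logarithmic gradient, an idea due to \citet{br} and extended to variable coefficients by \citet{bkr}. Our first observation is the familiar fact that an invariant measure is sub-invariant for the killed chain. What we add is the combination: the smoothing argument needs only this inequality, and so the proof becomes local and elementary.

\section{Posterior sampling without the Langevin equation}

Consider a Markov chain $z_0,z_1,\dots$ on $\R^d$, and let $\E_z$ denote the expectation over one step $\Delta z$ from $z$. We run the chain for $t$ steps and keep the iterates which lie in a set $D$. Their expected number $M$ and their \emph{sample distribution} $\mu$ are
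\[
M=\sum_{k<t}\Pr(z_k\in D),\qquad \mu(E)=\frac1M\sum_{k<t}\Pr(z_k\in E\cap D).
\]
Suppose the chain starts from a stationary distribution which gives $D$ positive mass. Then $\mu$ is that distribution conditioned on $D$, and $M$ is as large as we please. All our theorems therefore apply to stationary distributions, although none requires one to exist.

Let $\phi\ge0$ be bounded and vanish outside a set $S\subseteq D$. We sum the expected increments of $\phi(z_k)$ and discard the steps starting outside $S$, which are non-negative. This gives
\begin{equation}
\int_S\E_z\big[\phi(z+\Delta z)-\phi(z)\big]\,d\mu\ \le\ \frac{\E\phi(z_t)-\E\phi(z_0)}{M}\ \le\ \frac{\sup\phi}{M}. \label{balance}
\end{equation}
Recall that measures converge \emph{vaguely} if the integrals of continuous compactly supported functions converge. Every sequence of probability measures has a vague limit point, of mass at most one.

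\begin{theorem}\label{static}
We assume $\nabla U$ is $K$-Lipschitz on $\R^d$. Consider a sequence of chains for which $\epsilon\to0$, $\epsilon M\to\infty$, and $D$ eventually contains each compact set. If, uniformly on compact sets,
\begin{equation}
\E_z(\Delta z)=-\epsilon\nabla U+o(\epsilon),\qquad \E_z(\Delta z\,\Delta z^\top)=2\epsilon I+o(\epsilon),\qquad \E_z|\Delta z|^3=o(\epsilon), \label{moments}
\end{equation}
then every vague limit $\nu$ of the sample distributions is a constant multiple of $e^{-U}dz$.
\end{theorem}

\begin{proof}
Let $\phi\ge0$ be smooth with compact support $S$. We expand Equation \ref{balance} to second order in $\Delta z$, divide by $\epsilon$ and pass to the limit, obtaining
\begin{equation}
\int\big(\Tr\nabla^2\phi-\nabla U\cdot\nabla\phi\big)\,d\nu\le0. \label{weak}
\end{equation}
Let $\gamma$ be a smooth even probability density supported on $|z|\le\sigma$, and set
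\[
\rho=\gamma*\nu,\qquad q=\nabla\rho+\rho\nabla U,\qquad J=\nabla\rho+\gamma*(\nabla U\,\nu).
\]
The Lipschitz condition gives $|J-q|\le K\sigma\rho$. We put $\phi=\gamma*h$ in Equation \ref{weak} and integrate by parts, to find that $\int J\cdot\nabla h\ge0$ for every compactly supported $C^1$ function $h\ge0$.

We now choose $h$. The ratio $u=e^U\rho$ satisfies $\nabla u/u=q/\rho$ where $\rho>0$. Take a continuous $w:(0,\infty)\to[0,1]$ with compact support, and let $\psi(s)=\int_s^\infty w(s')\,ds'/s'$, which is bounded and non-negative. Take a cutoff $\chi_\ell(z)=\chi(z/\ell)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to one near the origin. With $h=\chi_\ell\,\psi(u)$ the inequality reads
\begin{equation}
\int\chi_\ell\,w(u)\,\frac{J\cdot q}{\rho}\ \le\ \int\psi(u)\,J\cdot\nabla\chi_\ell. \label{test}
\end{equation}
The right side vanishes as $\ell\to\infty$, since $|J|/(1+|z|)$ is integrable while $(1+|z|)\nabla\chi_\ell$ is uniformly bounded and tends to zero pointwise. On the left we use $2J\cdot q\ge|q|^2-|J-q|^2$, and let $\ell\to\infty$ and then $w\uparrow1$. Notice that $q=0$ wherever $\rho=0$, because $\rho\ge0$ is smooth. Cauchy--Schwarz and Fatou's lemma therefore give
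\[
\Big(\int|q|\Big)^2\le\int_{\rho>0}\frac{|q|^2}{\rho}\le\int_{\rho>0}\frac{|J-q|^2}{\rho}\le K^2\sigma^2.
\]
Hence $\nabla(e^U\rho)=e^Uq\to0$ locally in $L^1$ as $\sigma\to0$. The distribution $e^U\nu=\lim e^U\rho$ has zero gradient, so it is constant.
\end{proof}

\section{Natural gradients and minibatch noise}

\citet{smith} leave the mode of convergence informal, so we first specify it. Let $\omega_*$ be a local minimum of $C$, and write $F_*=F(\omega_*)$ and $\tau=T/N$. Since $\tau\le\epsilon/2$, the posterior contracts as $\epsilon\to0$. To resolve its shape we measure distances in units of its width,
\[
z=F_*^{1/2}(\omega-\omega_*)/\sqrt\tau .
\]
We take ``near the minimum'' to mean inside $D=\{\omega:|F_*^{1/2}(\omega-\omega_*)|<r\}$, and we suppose that $D$ lies in a fixed closed ball $\Omega$. The model, the radius $r$ and the constant $K$ below are fixed, while $\epsilon$, $B$, $t$, $\lambda R$ and $\omega_*$ may vary with $N$. As is usual for Langevin methods, we apply the Lipschitz condition to gradients as well. We show at the end of this section that it does not suffice to apply it to $C$ alone.

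\begin{theorem}\label{main}
We assume that $\mathcal L$, $g$ and $\nabla C/N$ are $K$-Lipschitz in $\omega\in\Omega$, and that $F$ is positive definite with $F_*\succeq I/K$. The examples are drawn independently from $P(X)P(Y|X)$, and $1\le B<N$. Let $N\to\infty$, $\epsilon\to0$ and $\epsilon M\to\infty$, and suppose the predictions approach the truth,
\begin{equation}
\frac1N\sum_{i=1}^N\sum_y\big|f_{\omega_*}(y|x_i)-P(y|x_i)\big|\to0. \label{truth}
\end{equation}
Then, almost surely over the examples, the sample distribution $\mu$ of Equation \ref{ngd} becomes proportional to $e^{-C/T}$, with $T$ given by Equation \ref{temp}. That is, there are constants $a_N\ge0$ such that for every continuous $\phi$ with compact support,
\begin{equation}
\int\phi(z)\,d\mu-a_N\int_D\phi(z)\,e^{-C(\omega)/T}\,d\omega\to0. \label{claim}
\end{equation}
\end{theorem}

\begin{proof}
We verify Equation \ref{moments}, starting with the moments of the noise. Fix $\omega\in D$, centre the $N$ gradients $g(\omega,x_i,y_i)$ by subtracting their average $\bar g$, and let $\Sigma(\omega)$ be their covariance. We list the centred gradients in random order as $v_1,\dots,v_N$ and put $S_k=v_1+\dots+v_k$, so that $\beta=S_B/B$. Since $S_N=0$, we have $\E(v_iv_j^\top)=-\Sigma/(N-1)$ for $i\ne j$, and hence
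\[
\E(S_kS_k^\top)=\frac{k(N-k)}{N-1}\,\Sigma .
\]
For the same reason, $v_{k+1}$ has mean $-S_k/(N-k)$ given its predecessors. In the expansion of $|S_k+v_{k+1}|^4-|S_k|^4$, the term $4|S_k|^2S_k\cdot v_{k+1}$ thus has non-positive mean, and the others are $O(1+|S_k|^2)$. Summing over $k$ gives $\E|S_B|^4=O(B^2)$. The complementary batch has sum $-S_B$, so this moment is also $O((N-B)^2)$. Consequently
\[
\xi=\sqrt{\tfrac{N}{B(N-B)}}\;F_*^{-1/2}S_B
\]
has mean zero, a bounded fourth moment, and covariance $\frac{N}{N-1}F_*^{-1/2}\Sigma F_*^{-1/2}$.

Next we compare $\Sigma$ with $F$. Let $H$ stand for $g$ or $gg^\top$, both of which are bounded and Lipschitz. By the strong law of large numbers, almost surely
\begin{equation}
\frac1N\sum_{i=1}^N\Big(H(\omega,x_i,y_i)-\sum_yP(y|x_i)\,H(\omega,x_i,y)\Big)\to0 \label{lln}
\end{equation}
at every rational $\omega\in\Omega$, and hence uniformly on $\Omega$ by the Lipschitz bound. At $\omega_*$, Equation \ref{truth} lets us replace $P$ by $f_{\omega_*}$. Since $\sum_yf_\omega g=-\nabla\sum_yf_\omega=0$, we obtain $\bar g(\omega_*)\to0$ and $\Sigma(\omega_*)-F_*\to0$. Both $\Sigma$ and $F$ have bounded Lipschitz constants (recall that $\nabla f_\omega=-f_\omega g$), and $\omega-\omega_*=O(\sqrt\tau|z|)$. Uniformly for bounded $z$, we therefore have
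\[
\E(\xi\xi^\top)\to I,\qquad A:=F_*^{1/2}F(\omega)^{-1}F_*^{1/2}\to I .
\]

Finally let $U_N(z)=(C(\omega)-C(\omega_*))/T$. Its gradient $\nabla U_N=F_*^{-1/2}\nabla C/(N\sqrt\tau)$ is $K^2$-Lipschitz and vanishes at the origin. With $T$ given by Equation \ref{temp}, the update of Equation \ref{ngd} is exactly
\begin{equation}
\Delta z=-\epsilon A\nabla U_N-\sqrt{2\epsilon}\,A\xi . \label{scaled}
\end{equation}
By Arzel\`a--Ascoli, every subsequence has a further subsequence along which $(U_N,\nabla U_N)\to(U,\nabla U)$ locally uniformly and $\mu\to\nu$ vaguely. Along it Equation \ref{moments} holds, so Theorem \ref{static} gives $\nu\propto e^{-U}dz$. We choose $a_N$ to make the difference in Equation \ref{claim} zero for one fixed bump function. Equation \ref{claim} then holds for all $\phi$ along each such subsequence, and hence along the whole sequence.
\end{proof}

This completes the proof of the main result. Notice that the temperature is simply the value which produces the factor $\sqrt{2\epsilon}$ in Equation \ref{scaled}. The noise need not be close to Gaussian, which is why $B=1$ is allowed.

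Theorem \ref{main} asserts proportionality for a general regulariser. Such a regulariser could cancel the curvature of the loss, and the limit $\nu$ could then be zero. A standard drift argument shows that otherwise no mass is lost, and also tells us how long to run the chain.

\begin{theorem}\label{norm}
In Theorem \ref{main}, we assume also that $(\omega-\omega_*)\cdot\nabla C/N\ge m|\omega-\omega_*|^2$ on $D$ for a fixed $m>0$, that $r$ is small in terms of $K$ and $m$, and that $\liminf\epsilon\tau M>0$. Then Equation \ref{claim} holds for all bounded continuous $\phi$, with $1/a_N=\int_De^{-C/T}d\omega$. The condition on $M$ is met by any run of $t\ge1/(\epsilon\tau)$ steps which starts in $|z|\le r/(2\sqrt\tau)$.
\end{theorem}

\begin{proof}
On $D$ we have $z\cdot\nabla U_N\ge c|z|^2$ with $c=m/K^2$, and $A=I+O(r)$. For small $r$ and $\epsilon$, Equation \ref{scaled} then gives $\E_z|z+\Delta z|^2-|z|^2\le\epsilon(K'-c|z|^2)$ for a constant $K'$. We apply Equation \ref{balance} to $\phi=\max(r^2/\tau-|z|^2,0)$, obtaining
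\[
\epsilon M\int(c|z|^2-K')\,d\mu\ \le\ \E\phi(z_t)-\E\phi(z_0)\ \le\ r^2/\tau .
\]
The second moments of $\mu$ are thus bounded. Along the subsequences above, $\mu$ therefore converges weakly to the probability measure proportional to $e^{-U}$. So does the posterior on $D$, by dominated convergence, since $U_N\ge c|z|^2/2$.

For the last claim, the first inequality at any time $s\le t$ gives $\E\phi(z_s)\ge3r^2/(4\tau)-K'\epsilon M$. Since $\phi\le(r^2/\tau)1_D$, averaging over $s<t$ yields $\epsilon\tau M\ge M/t\ge3/4-K'\epsilon\tau M/r^2$. This bounds $\epsilon\tau M$ away from zero.
\end{proof}

For a smooth model with a fixed smooth regulariser, the curvature condition is automatic. Suppose $\nabla^2\mathcal L$ is $K$-Lipschitz. Differentiating $\sum_yf_\omega g=0$ gives $\sum_yf_\omega\nabla^2\mathcal L=\sum_yf_\omega gg^\top$, so Equations \ref{truth} and \ref{lln} with $H=\nabla^2\mathcal L$ show that the average Hessian at $\omega_*$ is $F_*+o(1)$. For small $r$, this Hessian eventually exceeds $I/(2K)$ throughout $D$. We may then take $m=1/(3K)$ whenever $\lambda R$ is convex, or the Lipschitz constant of $\lambda\nabla R/N$ tends to zero.

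Finally, we show that a Lipschitz bound on $C/N$ alone is not enough. Let the labels be fair coins, $f_\omega(1|x)=1/(1+e^{-\omega})$ and $\lambda R=2N|\omega|$, with either one-sided derivative used at the kink. The predictions at the minimum $\omega_*=0$ are exact. Since $|g|<1$, we have $N|\omega|\le C(\omega)-C(0)\le3N|\omega|$, so the posterior has mass at most $3e^{-4B}$ outside $E=(-2\epsilon,2\epsilon)$. However $F\le1/4$, so every step is longer than $4\epsilon$. Each visit to $E$ is followed by a visit to $D\setminus E$, and $\mu(E)\le\frac12+o(1)$.

\section{Stochastic NGD and the Jeffreys prior}

The stochastic NGD of \citet{smith} adds two correction terms to Equation \ref{ngd}. Their sum is
\begin{equation}
\epsilon\tau\Big(\dv F^{-1}+\tfrac12F^{-1}\nabla\ln\det F\Big), \label{sngd}
\end{equation}
where the divergence acts on each row. Where $F$ is not differentiable, we allow any uniformly bounded measurable choice of its derivatives.

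\begin{theorem}\label{jeffreys}
For small $r$, Theorems \ref{main} and \ref{norm} hold for stochastic NGD, with $e^{-C/T}$ replaced by $e^{-C/T}|\det F|^{1/2}$.
\end{theorem}

\begin{proof}
On $D$ the correction adds $O(\epsilon\sqrt\tau)$ to Equation \ref{scaled}. This preserves Equation \ref{moments}, and since $|z|\le r/\sqrt\tau$ it only changes $K'$ in the proof of Theorem \ref{norm}. The ratio $\det F/\det F_*$ is bounded on $D$ and tends to one uniformly for bounded $z$, so it does not alter the limit of the posterior.
\end{proof}

We make no claim about the relative weights of minima a fixed distance apart in $\omega$, since Equation \ref{truth} says nothing about the noise between them.

In Theorem \ref{jeffreys} the Jeffreys factor is asymptotically constant across the posterior. \citet{smith} reason instead as though the landscape stayed fixed while the steps shrink, with noise covariance matching the Fisher everywhere. To model this, let $z=(\omega-\omega_*)/\sqrt\tau$. Suppose that $C/T=U(z)+\text{const}$ and $F=G(z)$ for fixed functions $U$ and $G$, that $g$ is bounded, and that $\Sigma\to G$ locally uniformly. By the batch moments of Section 4, stochastic NGD then meets the moment conditions of the following theorem.

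\begin{theorem}\label{metric}
We assume $U$ and $G$ are Lipschitz on $\R^d$ and continuously differentiable outside a closed null set $Z$, with $I/K\preceq G\preceq KI$. Let $A=G^{-1}$, $V=U-\frac12\ln\det G$ and $b=A\nabla V-\dv A$, where $b$ takes arbitrary bounded measurable values on $Z$. Consider chains as in Theorem \ref{static}, except that $\E_z(\Delta z)=-\epsilon b+o(\epsilon)$ and $\E_z(\Delta z\,\Delta z^\top)=2\epsilon A+o(\epsilon)$. Then every vague limit $\nu$ of the sample distributions is a constant multiple of $e^{-U}|\det G|^{1/2}dz$.
\end{theorem}

We prove this in the appendix, using the same test function as before. Here the Jeffreys factor need not be constant, and the conclusion holds across the whole landscape $U$. When $G$ is constant the correction vanishes, and we recover the main result for fixed Lipschitz landscapes with kinks. The example at the end of Section 4 does not conflict with this, because its slope in $z$ diverges.

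\section{Conclusions}

We have proved that minibatch NGD samples the posterior at temperature $T=\frac{\epsilon N}{2B}(1-\frac BN)$ near a local minimum, using only the moments of a single update. Non-negative test functions remove any need to control the chain away from the minimum, and one well chosen test function identifies the limit. The theorem holds for every batch size $1\le B<N$, for finite runs as well as stationary distributions, and with the Fisher evaluated at the current iterate.

\begin{thebibliography}{99}\small

\bibitem[Ahn et al.(2012)]{ahn} S. Ahn, A. Korattikara and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. \emph{ICML}, 2012.

\bibitem[Amari(1998)]{amari} S. Amari. Natural gradient works efficiently in learning. \emph{Neural Computation} 10, 1998.

\bibitem[Bogachev et al.(1996)]{bkr} V. I. Bogachev, N. V. Krylov and M. R\"ockner. Regularity of invariant measures: the case of non-constant diffusion part. \emph{J. Funct. Anal.} 138, 1996.

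\bibitem[Bogachev and R\"ockner(1995)]{br} V. I. Bogachev and M. R\"ockner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. \emph{J. Funct. Anal.} 133, 1995.

\bibitem[Chen et al.(2021)]{chen} Z. Chen, S. Mou and S. T. Maguluri. Stationary behavior of constant stepsize SGD type algorithms: an asymptotic characterization. arXiv:2111.06328, 2021.

\bibitem[Fort and Pag\`es(1999)]{fort} J.-C. Fort and G. Pag\`es. Asymptotic behavior of a Markovian stochastic algorithm with constant step. \emph{SIAM J. Control Optim.} 37, 1999.

\bibitem[Friedrichs(1944)]{friedrichs} K. O. Friedrichs. The identity of weak and strong extensions of differential operators. \emph{Trans. Amer. Math. Soc.} 55, 1944.

\bibitem[Kushner and Huang(1981)]{kushner} H. J. Kushner and H. Huang. Asymptotic properties of stochastic approximations with constant coefficients. \emph{SIAM J. Control Optim.} 19, 1981.

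\bibitem[Lamberton and Pag\`es(2002)]{lamberton} D. Lamberton and G. Pag\`es. Recursive computation of the invariant distribution of a diffusion. \emph{Bernoulli} 8, 2002.

\bibitem[Mandt et al.(2017)]{mandt} S. Mandt, M. D. Hoffman and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. arXiv:1704.04289, 2017.

\bibitem[Negrea et al.(2022)]{negrea} J. Negrea, J. Yang, H. Feng, D. M. Roy and J. H. Huggins. Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395, 2022.

\bibitem[Pflug(1986)]{pflug} G. Ch. Pflug. Stochastic minimization with constant step-size: asymptotic laws. \emph{SIAM J. Control Optim.} 24, 1986.

\bibitem[Smith et al.(2018)]{smith} S. L. Smith, D. Duckworth, S. Rezchikov, Q. V. Le and J. Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597, 2018.

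\bibitem[Wang et al.(2026)]{wang} Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang and S. T. Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.

\bibitem[Xifara et al.(2013)]{xifara} T. Xifara, C. Sherlock, S. Livingstone, S. Byrne and M. Girolami. Langevin diffusions and the Metropolis-adjusted Langevin algorithm. arXiv:1309.2983, 2013.

\bibitem[Zhang et al.(2026)]{zhangmao} J. Zhang, C. Mao and D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.

\bibitem[Zhang and Xie(2026)]{zhangxie} Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.

\end{thebibliography}

\section*{Appendix}

We prove Theorem \ref{metric}, which is not needed for the main result. The drift $b$ is that of the position-dependent Langevin diffusion of \citet{xifara}, and the last step below is the commutator argument of \citet{friedrichs}.

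Since $b$ is bounded, along a subsequence $b\mu\to\tilde b\nu$ vaguely for some bounded $\tilde b$. Outside $Z$ the function $b$ is continuous, so there $\tilde b=b$ holds $\nu$-almost everywhere. Expanding Equation \ref{balance} as before gives $\int(\Tr(A\nabla^2\phi)-\tilde b\cdot\nabla\phi)\,d\nu\le0$ for all compactly supported $C^3$ functions $\phi\ge0$.

We use the $C^3$ density $\gamma_1(v)\propto\max(1-|v|^2,0)^4$, and set $\gamma(z)=\sigma^{-d}\gamma_1(z/\sigma)$, $\rho=\gamma*\nu$ and
\[
q=\nabla\rho+\rho\nabla V,\qquad J(z)=\int\big[A(z')\nabla\gamma(z-z')+\tilde b(z')\gamma(z-z')\big]\,d\nu(z'),\qquad \eta=Aq-J .
\]
Taking $\phi=\gamma*h$ shows that $\int J\cdot\nabla h\ge0$ for compactly supported Lipschitz $h\ge0$. Equation \ref{test} therefore holds with $u=e^V\rho$, and its right side vanishes as $\ell\to\infty$ because $J$ is integrable.

The Lipschitz bounds give $|\eta|=O(\kappa*\nu)$, where $\kappa=\gamma+\sigma|\nabla\gamma|$, and H\"older's inequality gives $(\kappa*\nu)^3\le\rho^2\,\big((\kappa^3/\gamma^2)*\nu\big)$. Here quotients are zero wherever their denominators vanish. The integrals of $\kappa$ and $\kappa^3/\gamma^2$ are finite and independent of $\sigma$, so $\int|\eta|$ and $\int|\eta|^3/\rho^2$ are bounded. We insert $2J\cdot q\ge q\cdot Aq-\eta\cdot G\eta$ into Equation \ref{test} and take the same limits as in Theorem \ref{static}, to obtain
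\begin{equation}
\Big(\int|q|\Big)^2\le K^2\int\frac{|\eta|^2}{\rho}\le K^2\Big(\int|\eta|\Big)^{1/2}\Big(\int\frac{|\eta|^3}{\rho^2}\Big)^{1/2}. \label{interp}
\end{equation}

In particular $\nabla\rho=q-\rho\nabla V$ stays bounded in $L^1$ as $\sigma\to0$. By the Rellich--Kondrachov theorem, a family of functions bounded in $L^1$ together with their gradients is precompact locally in $L^1$. Hence $\nu$ has a density $p$. It follows that $\nu(Z)=0$, so we may take $\tilde b=b$ and write
\[
\eta(z)=\int\Big[\frac{A(z)-A(z-\sigma v)}{\sigma}\nabla\gamma_1(v)+\big((A\nabla V)(z)-b(z-\sigma v)\big)\gamma_1(v)\Big]\,p(z-\sigma v)\,dv .
\]
The bracket is bounded and vanishes for $|v|>1$. Since translation is continuous in $L^1$, replacing $p(z-\sigma v)$ by $p(z)$ changes $\eta$ by $o(1)$ in $L^1$. For $z\notin Z$ the integral of the bracket tends to $-\dv A+A\nabla V-b=0$, because $\int v_k\,\partial_j\gamma_1\,dv=-\delta_{jk}$. Dominated convergence gives $\int|\eta|\to0$, and Equation \ref{interp} gives $\int|q|\to0$. As in Theorem \ref{static}, $e^V\nu$ is therefore constant, which proves Theorem \ref{metric}. \qed

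\end{document}
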